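# Submodular set functions, p-systems and the greedy algorithm: the best possible curvature bounds for every p ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nondecreasing submodular set function with $Z(\emptyset)=0$, to be maximized over a $p$-system given by an independence oracle. The greedy algorithm guarantees $1/(p+1)$ times the optimum value, and it is known that no polynomial algorithm guarantees more than $1-e^{-1/p}$. For matroids ($p=1$) the larger bound is the true one. We prove that the smaller bound is the true one for every $p\ge(1+\sqrt5)/2$, and so for every integer $p\ge2$. More generally, for these $p$ and total curvature $\alpha$, the best possible bound is $(1-\alpha)/p+\alpha/(p+1)$. One run of a modified greedy algorithm attains it. Any constant improvement requires exponentially many queries, even if $Z$ is known in advance.

Behind these bounds is a rounding theorem in which the geometric distribution plays the part that the Poisson distribution plays for matroids. Let $Z$ be an explicit nonnegative combination of terms $\varphi(|S\cap E|)$, where $\varphi$ is nondecreasing and concave and $\varphi(0)=0<\varphi(1)$. For all $p\ge1$ we obtain, up to any $\varepsilon>0$, the bound $\inf_u \mathbb E\varphi(G_u)/\varphi(u)$. Here $u$ ranges over the positive integers and $G_u$ is geometric with mean $u/p$. This bound is best possible whenever the infimum is attained at some $u\le p^2-p$. For each $\varphi$, that happens for all large $p$.

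## 1. Introduction

We study the problem

$$Z^*=\max\{Z(S):S\in X\},\tag{1.1}$$

where $X$ is an *independence system* on a set $N$ of $n$ elements, that is, a nonempty family of sets closed under taking subsets. The *span* of $S\in X$ is

$$\operatorname{sp}(S)=S\cup\{j\in N:S\cup\{j\}\notin X\}.$$

Let $p\ge1$ be real. The family $X$ is a *$p$-system* if, for each $Y\subseteq N$, the sizes of any two maximal independent subsets of $Y$ differ by a factor of at most $p$. An independent set $S\subseteq Y$ is maximal in $Y$ exactly when $Y\subseteq\operatorname{sp}(S)$. So an equivalent condition is

$$|T\cap\operatorname{sp}(S)|\le p|S|\qquad\text{for all }S,T\in X.\tag{1.2}$$

The 1-systems are the matroids, and an intersection of $p$ matroids is a $p$-system.

Write $\varrho_j(S)=Z(S\cup\{j\})-Z(S)$. Throughout, $Z(\emptyset)=0$ and $Z$ is *nondecreasing and submodular*: each $\varrho_j(S)$ is nonnegative and nonincreasing in $S$. The *total curvature* of $Z$, introduced by Conforti and Cornuéjols [5], is the least $\alpha\in[0,1]$ such that

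$$\varrho_j(N-\{j\})\ge(1-\alpha)\varrho_j(\emptyset)\qquad\text{for all }j\in N.\tag{1.3}$$

It will be useful to run the greedy algorithm on functions other than the objective.

**Greedy Algorithm for $\Psi$.** Set $S=\emptyset$. While $\operatorname{sp}(S)\ne N$, add to $S$ an element $j\notin\operatorname{sp}(S)$ that maximizes $\Psi(S\cup\{j\})$.

For $\Psi=Z$, the following fractions of $Z^*$ are guaranteed.

(1.4) If $Z$ is additive and $X$ is a $p$-system, the bound is $1/p$ [13], [14]. The case $p=1$ is the Rado–Edmonds theorem [7].

(1.5) If $X$ is a $p$-system, the bound is $1/(p+1)$ [11]; see also [4].

(1.6) If $X$ is an intersection of $p$ matroids, the bound is $1/(p+\alpha)$ [5].

Can another algorithm do better? We assume that $p$ is known, that $Z$ is given by a value oracle, and that $X$ is given by an oracle which tests independence. A randomized algorithm *guarantees* $\beta$ if it always returns an independent set, of expected value at least $\beta Z^*$. We call $\beta$ the *optimal bound* for a class of problems if, for every $\varepsilon>0$, some polynomial algorithm guarantees $\beta-\varepsilon$, whereas guaranteeing $\beta+\varepsilon$ requires exponentially many queries.

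The bound (1.4) is optimal [1], [9]. For matroids, however, the greedy algorithm can be beaten. The optimal bound is then $1-1/e$ in general [4], [16], and $1-\alpha/e$ in terms of curvature [18]. For integers $p\ge2$, the strongest negative result we know is that of Feldman, Harshaw and Karbasi [9], who rule out guarantees above $1-e^{-1/p}$. For 2-systems this leaves the interval from $1/3$ to about $0.393$. The matroid case suggests that the upper end should be attainable.

We show that the lower end is the right one. For every $p\ge(1+\sqrt5)/2$ and every $\alpha\in[0,1]$, the optimal bound for $p$-systems is

$$\frac{1-\alpha}{p}+\frac{\alpha}{p+1}.\tag{1.7}$$

In Section 2 we attain (1.7), for all $p\ge1$, by one run of the greedy algorithm. This is the easy half. It uses the decomposition of $Z$ due to Sviridenko, Vondrák and Ward [18], with the additive part reweighted as in Feldman [8].

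In Section 3 we explain where (1.7) comes from. Given a fractional solution, draw from it a geometrically distributed number of independent samples. We prove that the greedy algorithm, applied to a suitable function $\Psi$, finds an independent set worth at least the expected value of this sample. This leads to an algorithm for the *$\varphi$-coverage functions*

$$Z(S)=\sum_{i=1}^m w_i\,\varphi(|S\cap E_i|),\qquad w_i\ge0,\quad E_i\subseteq N.\tag{1.8}$$

Here $\varphi$ is nondecreasing and concave on $\mathbb Z_+$, with $\varphi(0)=0<\varphi(1)$, and the data in (1.8) are given explicitly. For $u\ge0$, let $G_u$ be the random variable on $\mathbb Z_+$ with

$$\Pr(G_u\ge t)=\left(\frac{u}{u+p}\right)^t,\qquad t=1,2,\dots.$$

Its mean is $u/p$. Up to any $\varepsilon>0$, our algorithm guarantees

$$\gamma_p(\varphi)=\inf_{u=1,2,\dots}\frac{\mathbb E\varphi(G_u)}{\varphi(u)}.\tag{1.9}$$

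For matroids, Barman, Fawzi and Fermé [2] obtained the same expression with a Poisson variable of mean $u$ in place of $G_u$. Our use of an averaged auxiliary objective is in the spirit of Filmus and Ward [10]. Our use of a failed rounding to correct the fractional solution resembles the approximate-or-separate method of [3].

In Section 4 we construct independence systems that hide an optimal solution. The sets that can be found in them are no better than a geometric sample. Hiding a random optimum goes back to Nemhauser and Wolsey [16], and is also the method of [1], [9]. The new feature is that our constraints limit coverage as well as cardinality. A set that reaches its coverage limit can still grow, as (1.2) demands, but only by repeating what it already covers.

In Section 5 we deduce that (1.7) is optimal for $p\ge(1+\sqrt5)/2$, and that (1.9) is optimal whenever its infimum is attained at some $u\le p^2-p$. For rational $p$, the same limits hold when $X$ is given by a Boolean circuit, unless NP = RP.

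We do not determine the optimal bound for $1<p<(1+\sqrt5)/2$. Our negative results concern $p$-systems, and make no claim for the smaller class of $p$-extendible systems treated in [9]. For intersections of $p$ matroids, local search is known to beat $1/(p+1)$ [15], [17]. Lower bounds for one-pass algorithms with small memory appear in [21]; we put no such restriction on the algorithm.

## 2. The bound $(1-\alpha)/p+\alpha/(p+1)$

We identify a set with its incidence vector, write $x(A)=\sum_{j\in A}x_j$, and denote the unit vectors by $e_j$. Given any independence system $X$, call $x\in\mathbb R_+^N$ *admissible* if

$$x(\operatorname{sp}(S))\le p|S|\qquad\text{for all }S\in X.\tag{2.1}$$

By (1.2), $X$ is a $p$-system if and only if all its members are admissible. Our algorithms need only that some optimal solution be admissible.

As in [5, Section 6], a function $\Psi$ on $\mathbb Z_+^N$ is a *nondecreasing submodular vector function* if each difference

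$$D_j\Psi(v)=\Psi(v+e_j)-\Psi(v)$$

is nonnegative and nonincreasing in $v$. The following lemma is the classical greedy argument [11], [5], in the form that we need.

**Lemma 2.1.** *Let $\Psi$ be a nondecreasing submodular vector function, and let $S$ be a greedy solution for $\Psi$. Then every admissible $x$ satisfies*

$$\sum_{j\in N}x_jD_j\Psi(S)\le p\,[\Psi(S)-\Psi(0)].$$

**Proof.** Let $\emptyset=S^0\subset\dots\subset S^l=S$ be the successive sets. Put $\varrho_t=\Psi(S^t)-\Psi(S^{t-1})$ and $\varrho_{l+1}=0$. The element chosen at step $t+1$ was available at step $t$, so $\varrho_1\ge\dots\ge\varrho_{l+1}$. The sets $\operatorname{sp}(S^t)$ increase to $N$, and $x$ vanishes on $\operatorname{sp}(\emptyset)$.

An element $j\in\operatorname{sp}(S^t)-\operatorname{sp}(S^{t-1})$ was available at step $t$. Hence $D_j\Psi(S)\le D_j\Psi(S^{t-1})\le\varrho_t$. Summing by parts,

$$\sum_jx_jD_j\Psi(S)\le\sum_{t=1}^l(\varrho_t-\varrho_{t+1})\,x(\operatorname{sp}(S^t))\le p\sum_{t=1}^lt(\varrho_t-\varrho_{t+1})=p\sum_{t=1}^l\varrho_t.\qquad\square$$

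**Theorem 2.2.** *Let $Z$ have total curvature $\alpha$, and put $c_j=\varrho_j(N-\{j\})$. Let $S$ be a greedy solution for the function $T\mapsto Z(T)+c(T)/p$. If some optimal solution is admissible, in particular if $X$ is a $p$-system, then*

$$Z(S)\ge\left(\frac{1-\alpha}{p}+\frac{\alpha}{p+1}\right)Z^*.$$

**Proof.** The function $W(T)=Z(T)-c(T)$ is nondecreasing and submodular. Therefore

$$\Psi(v)=W(\{j:v_j>0\})+(1+1/p)\,c\cdot v$$

is a nondecreasing submodular vector function. On sets it equals $Z+c/p$.

Apply Lemma 2.1 with $x$ an admissible optimal solution $\Omega$. Since

$$\sum_{j\in\Omega}[W(S\cup\{j\})-W(S)]\ge W(\Omega)-W(S),$$

we obtain

$$W(\Omega)-W(S)+(1+1/p)\,c(\Omega)\le pW(S)+(p+1)\,c(S).$$

After rearranging,

$$Z(S)\ge\frac{W(\Omega)}{p+1}+\frac{c(\Omega)}p=\frac{Z^*}{p+1}+\frac{c(\Omega)}{p(p+1)}.$$

Finally, $c(\Omega)\ge(1-\alpha)\sum_{j\in\Omega}\varrho_j(\emptyset)\ge(1-\alpha)Z^*$. □

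**Remark 2.3.** The bound equals $(p+1-\alpha)/(p(p+1))$. It exceeds $1/(p+\alpha)$ for $0<\alpha<1$, because $(p+1-\alpha)(p+\alpha)=p(p+1)+\alpha(1-\alpha)$.

## 3. A bound in terms of the geometric distribution

In this section $Z$ is a nondecreasing submodular vector function with $Z(0)=0$. The feasible solutions are still the sets in $X$.

Given $y\in\mathbb R_+^N$, define a random vector $R_y$ as follows. Start from $0$ and perform independent trials. Each trial adds $e_j$ with probability $y_j/(p+y(N))$, for $j\in N$, or stops the process with probability $p/(p+y(N))$. Put

$$\Psi_y(v)=\mathbb E\,Z(v+R_y),\qquad \Gamma(y)=\Psi_y(0).$$

These expectations are finite, since $Z$ grows at most linearly. We call $\Gamma$ the *geometric extension* of $Z$.

**Theorem 3.1.** *Let $y\ge0$, let $S$ be a greedy solution for $\Psi_y$, and put $b_j=D_j\Psi_y(S)$. Then*

$$Z(S)\ge\Gamma(y)+\frac1p\,b\cdot(x-y)\qquad\text{for every admissible }x.\tag{3.1}$$

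*In particular, $Z(S)\ge\Gamma(y)$ if $y$ is admissible.*

**Proof.** Conditioning on the first trial gives

$$(p+y(N))\,\Psi_y(v)=pZ(v)+\sum_jy_j\Psi_y(v+e_j).$$

At $v=S$ this says

$$Z(S)=\Psi_y(S)-\frac1p\,b\cdot y.$$

Being an average of translates of $Z$, the function $\Psi_y$ is nondecreasing and submodular. Lemma 2.1 therefore gives $\Psi_y(S)\ge\Gamma(y)+b\cdot x/p$, and (3.1) follows. □

It remains to find a good $y$ without being able to test (2.1). We do this for

$$Z(v)=\sum_{i=1}^m\varphi_i(v(E_i)),\tag{3.2}$$

where each $\varphi_i$ is nondecreasing and concave on $\mathbb Z_+$ and $\varphi_i(0)=0$.

**Lemma 3.2.** *For the function (3.2),*

$$\Gamma(y)=\sum_i\mathbb E\varphi_i(G_{y(E_i)}).$$

*Moreover, $\Gamma$ is concave and $0\le\partial\Gamma/\partial y_j\le Z(e_j)/p$.*

**Proof.** Let $u=y(E_i)$, and ignore the trials that add an element outside $E_i$. Each remaining trial continues the process with probability $u/(u+p)$. So $R_y(E_i)$ is distributed as $G_u$.

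Next,

$$\int_0^\infty e^{-\xi}\,e^{-\xi u/p}\frac{(\xi u/p)^t}{t!}\,d\xi=\frac{(u/p)^t}{(1+u/p)^{t+1}}=\Pr(G_u=t).$$

Thus $G_u$ is a Poisson variable $P_\lambda$ with random mean $\lambda=\xi u/p$, where $\xi$ is exponential with mean 1. The derivative of $\mathbb E\varphi_i(P_\lambda)$ with respect to $\lambda$ is $\mathbb E[\varphi_i(P_\lambda+1)-\varphi_i(P_\lambda)]$. It is nonincreasing in $\lambda$ and lies in $[0,\varphi_i(1)]$.

Averaging over $\xi$ shows that $\mathbb E\varphi_i(G_u)$ is concave in $u$, with derivative in $[0,\varphi_i(1)/p]$. Now sum over $i$. □

**Theorem 3.3.** *Let $Z$ be given by the sets $E_i$ and the values $\varphi_i(0),\dots,\varphi_i(n)$ in (3.2), and let $0<\varepsilon<1$. There is a deterministic algorithm, polynomial in $n$, $m$ and $1/\varepsilon$, that finds $S\in X$ with*

$$Z(S)\ge\sum_{i=1}^m\mathbb E\varphi_i(G_{|\Omega\cap E_i|})-\varepsilon Z^*$$

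*for every admissible set $\Omega$. It makes $O(n^2/\varepsilon^2)$ runs of the greedy algorithm.*

**Proof.** Delete the elements of $\operatorname{sp}(\emptyset)$, which belong to no admissible set. Then $M=\max_jZ(e_j)\le Z^*$, and we may assume $M>0$. Beyond $n$, continue each $\varphi_i$ linearly with its last slope. This leaves $Z$ unchanged on sets and does not decrease $\Gamma$.

Put

$$\delta=1/\lceil2/\varepsilon\rceil,\qquad \eta=\delta/(nM),\qquad J=n^2/\delta^2.$$

We use projected gradient steps, with the standard analysis [20]. Start from $y^1=0$. For $s=1,\dots,J$:

1. Compute the greedy solution $S_s$ for $\Psi_{y^s}$, and the vector $b^s$ of Theorem 3.1.
2. Obtain $a^s$ from $\nabla\Gamma(y^s)-b^s/p$ by rounding each coordinate toward zero to a multiple of $\delta M/n$.
3. Let $y^{s+1}$ be the point of $[0,1]^N$ nearest to $y^s+\eta a^s$.

Return the best of the sets $S_s$.

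Let $x$ be the incidence vector of $\Omega$. By concavity, $\Gamma(y^s)\ge\Gamma(x)-\nabla\Gamma(y^s)\cdot(x-y^s)$. Combining this with (3.1), and allowing for the rounding,

$$Z(S_s)\ge\Gamma(x)-a^s\cdot(x-y^s)-\delta M.\tag{3.3}$$

The coordinates of $\nabla\Gamma(y^s)$ and of $b^s/p$ lie in $[0,M]$, so $\|a^s\|^2\le nM^2$. Projection onto the cube does not increase the Euclidean distance to $x$. Hence

$$\|y^{s+1}-x\|^2\le\|y^s-x\|^2-2\eta\,a^s\cdot(x-y^s)+\eta^2nM^2.$$

Summing over $s$, and using $\|y^1-x\|^2\le n$,

$$\frac1J\sum_{s=1}^Ja^s\cdot(x-y^s)\le\frac{n}{2\eta J}+\frac{\eta nM^2}{2}=\delta M.$$

By (3.3), some $S_s$ has value at least $\Gamma(x)-2\delta M\ge\Gamma(x)-\varepsilon Z^*$.

For the running time, put $r=u/(u+p)$ and note that

$$\mathbb E\varphi_i(h+G_u)=\varphi_i(h)+\sum_{t\ge1}[\varphi_i(h+t)-\varphi_i(h+t-1)]\,r^t.$$

This series is geometric after $n$ terms. So $\Psi_y$ and $\nabla\Gamma$ can be evaluated exactly with polynomially many arithmetic operations. The coordinates of every $y^s$ are multiples of $\delta^2/n^2$. Thus, when $p$ and the data are rational, all the numbers have polynomial length as well. □

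**Corollary 3.4.** *For every $\varepsilon>0$, a polynomial algorithm guarantees $\gamma_p(\varphi)-\varepsilon$ for $\varphi$-coverage functions whenever some optimal solution is admissible. In particular, it does so on every $p$-system.*

## 4. A family of systems with a hidden optimum

Fix positive integers $u$, $m$ and $L\ge u$. Let $N$ be the union of disjoint *blocks* $N_1,\dots,N_m$, each of size $L$. The objective is

$$Z(S)=\sum_{i=1}^m\varphi(|S\cap N_i|).\tag{4.1}$$

Put $K=um$, $k=\lceil K/p\rceil$ and $r=u/(u+p)$. Fix an integer $d$ with $1\le d\le k$. For $t\ge1$ define

$$H_t(S)=\sum_{i=1}^m\min(|S\cap N_i|,t),\qquad C_t=\big\lceil m\,\mathbb E\min(G_u,t)\big\rceil+u,$$

and put $H_0=C_0=0$. The difference $H_t(S)-H_{t-1}(S)$ counts the blocks that contain at least $t$ elements of $S$. Since

$$\mathbb E\min(G_u,t)=r+\dots+r^t=\frac up(1-r^t),\tag{4.2}$$

the sequence $C_t$ is nondecreasing, and for $t\ge1$

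$$C_t-C_{t-1}\ge mr^t-1,\qquad pC_t\ge um(1-r^t)+u.\tag{4.3}$$

The *visible system* is

$$X_0=\{S:\ |S|\le k\text{ and }H_t(S)\le C_t+d\text{ for all }t\}.$$

Now let $\Omega$ contain exactly $u$ elements of each block. The system $X_\Omega$ consists of the subsets of $\Omega$, together with the sets $S$ with $|S|\le k$ that satisfy, for every $t\ge0$,

$$H_t(S)\le C_t+d\qquad\text{or}\qquad H_t(S-\Omega)\le C_t.\tag{4.4.t}$$

Both families are closed under taking subsets, and $X_0\subseteq X_\Omega$. Every member of $X_\Omega$ has at most $K$ elements. Since $\varphi$ is concave and nondecreasing, $\Omega$ is an optimal solution, with value $m\varphi(u)$.

**Lemma 4.1.** *For all $p\ge1$ and $u\ge1$, the set $\Omega$ is admissible in $X_\Omega$.*

**Proof.** Let $S\in X_\Omega$. We must show that $|\Omega\cap\operatorname{sp}(S)|\le p|S|$. This is clear if $|S|\ge K/p$, so assume $|S|<K/p$. Then $|S|+1\le k$. Note that $S$ satisfies all the conditions (4.4), even when $S\subseteq\Omega$.

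Let $B=(\Omega-S)\cap\operatorname{sp}(S)$. It suffices to prove

$$|B|\le p|S-\Omega|,\tag{4.5}$$

for then $|\Omega\cap\operatorname{sp}(S)|=|B|+|S\cap\Omega|\le p|S|$. Assume $B\ne\emptyset$.

For each $j\in B$, the set $S\cup\{j\}$ violates (4.4.t) for some $t=t(j)\ge1$. Adding $j$ does not change $S-\Omega$, and $S$ itself satisfies (4.4.t). It follows that

$$H_t(S-\Omega)>C_t,\qquad H_t(S)=C_t+d,\tag{4.6}$$

and that the block of $j$ contains fewer than $t(j)$ elements of $S$.

From now on let $t$ be the largest of the numbers $t(j)$. Then $B$ lies in the blocks that contain fewer than $t$ elements of $S$. We claim that

$$H_t(S)-H_{t-1}(S)\ge C_t-C_{t-1}.\tag{4.7}$$

Consider condition (4.4) for $S$ at level $t-1$. If $H_{t-1}(S)\le C_{t-1}+d$, then (4.7) follows from the equality in (4.6). Otherwise $H_{t-1}(S-\Omega)\le C_{t-1}$. A block with at least $t$ elements of $S-\Omega$ has at least $t$ elements of $S$, so the inequality in (4.6) gives

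$$H_t(S)-H_{t-1}(S)\ge H_t(S-\Omega)-H_{t-1}(S-\Omega)>C_t-C_{t-1}.$$

This proves the claim.

By (4.7) and (4.3), at most $m(1-r^t)+1$ blocks contain fewer than $t$ elements of $S$. Each block contains $u$ elements of $\Omega$. Therefore

$$|B|\le um(1-r^t)+u\le pC_t<pH_t(S-\Omega)\le p|S-\Omega|.\qquad\square$$

**Proposition 4.2.** *If $u\le p^2-p$, then $X_0$ and $X_\Omega$ are $p$-systems.*

**Proof.** We check (1.2). In $X_\Omega$, the case $T\subseteq\Omega$ follows from Lemma 4.1. In every remaining case, for either system, $|T|\le k$.

If $\operatorname{sp}(S)=S$, there is nothing to prove. Otherwise $|S|\ge\min(k,C_1)$, because all sets of at most $\min(k,C_1)$ elements are independent. The assumption $u+p\le p^2$ gives $pr\ge u/p$, and so

$$pC_1\ge pmr+pu\ge K/p+1>k.$$

Hence $p|S|\ge k\ge|T|$. □

**Lemma 4.3.** *If $|S|>K$ or $|S\cap\Omega|\le d$, then $S\in X_\Omega$ if and only if $S\in X_0$.*

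**Proof.** A set of more than $K$ elements belongs to neither system. Suppose that $S\in X_\Omega$ and $|S\cap\Omega|\le d$. Then $|S|\le k$; when $S\subseteq\Omega$, this follows from $d\le k$. Also $H_t(S)\le H_t(S-\Omega)+d$, so the second alternative in (4.4.t) implies the first. Thus $S\in X_0$. The converse holds because $X_0\subseteq X_\Omega$. □

**Lemma 4.4.** *Every $S\in X_0$ satisfies*

$$\frac{Z(S)}{m\varphi(u)}\le\frac{\mathbb E\varphi(G_u)}{\varphi(u)}+\frac{d+u+1}{m}.$$

**Proof.** Let $\Delta_t=\varphi(t)-\varphi(t-1)$, $\lambda_t=\Delta_t-\Delta_{t+1}$ and $\lambda_\infty=\lim_t\Delta_t$. The $\lambda$'s are nonnegative, their sum is $\varphi(1)$, and

$$\varphi(h)=\lambda_\infty h+\sum_{t\ge1}\lambda_t\min(h,t).$$

Consequently $Z(S)=\lambda_\infty|S|+\sum_t\lambda_tH_t(S)$. For $S\in X_0$ we have

$$|S|\le m\,\mathbb EG_u+1,\qquad H_t(S)\le m\,\mathbb E\min(G_u,t)+d+u+1.$$

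So $Z(S)\le m\,\mathbb E\varphi(G_u)+(d+u+1)\varphi(1)$. Divide by $m\varphi(u)$ and use $\varphi(1)\le\varphi(u)$. □

## 5. The bounds are best possible

**Theorem 5.1.** *Fix $p\ge1$, a function $\varphi$ as in (1.8), an integer $u\ge1$ and $\varepsilon>0$. There are constants $L$ and $\theta>0$ such that the following holds for all large $m$, with $n=mL$. No randomized algorithm making at most $2^{\theta n}$ independence queries guarantees*

$$\frac{\mathbb E\varphi(G_u)}{\varphi(u)}+\varepsilon$$

*for the objective (4.1) on all the systems $X_\Omega$. This remains true if the algorithm knows the objective and has unlimited computing time. Each $X_\Omega$ has an admissible optimal solution, and each is a $p$-system if $u\le p^2-p$.*

**Proof.** The last sentence restates Lemma 4.1 and Proposition 4.2. We may assume $\varepsilon\le1/p$. Take

$$d=\lceil\varepsilon m/2\rceil\le k,\qquad L=\lceil4eu^2/\varepsilon\rceil.$$

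Choose $\Omega$ by taking a uniformly random $u$-subset of each block, independently.

Call a set $Q$ *revealing* if $|Q|\le K$ and $|Q\cap\Omega|>d$. Any $d$ given elements all belong to $\Omega$ with probability at most $(u/L)^d$. So a fixed set is revealing with probability at most

$$\binom Kd\left(\frac uL\right)^d\le\left(\frac{eKu}{dL}\right)^d\le2^{-d}.$$

Consider an algorithm that makes at most $q$ queries, and fix its random bits. Run it for up to $q$ queries, answering according to $X_0$. List the sets that it queries and the set, if any, that it returns. This list does not depend on $\Omega$. With probability at least $1-(q+1)2^{-d}$ it contains no revealing set.

In that event, Lemma 4.3 shows that the algorithm behaves in the same way on $X_\Omega$. Its output belongs to $X_\Omega$ and is not revealing, so it belongs to $X_0$.

Now average over $\Omega$ and the random bits. By Lemma 4.4, the expected ratio of the value found to $Z^*$ is at most

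$$\frac{\mathbb E\varphi(G_u)}{\varphi(u)}+\frac{d+u+1}{m}+(q+1)2^{-d}.$$

The same inequality then holds for some fixed $\Omega$. Take $\theta=\varepsilon/(4L)$, so that $q\le2^{d/2}$. The sum of the last two terms tends to $\varepsilon/2$ as $m\to\infty$. □

**Corollary 5.2.** *Let $p\ge(1+\sqrt5)/2$ and $0\le\alpha\le1$. The optimal bound for $p$-systems and functions of total curvature $\alpha$ is*

$$\frac{1-\alpha}{p}+\frac{\alpha}{p+1}.$$

**Proof.** The bound is attained by Theorem 2.2. The condition on $p$ says that $1\le p^2-p$. Apply Theorem 5.1 with $u=1$ and

$$\varphi(h)=(1-\alpha)h+\alpha\min(h,1).$$

The objective (4.1) has total curvature $\alpha$, because $L\ge2$. Moreover $\varphi(1)=1$ and $\mathbb E\varphi(G_1)=(1-\alpha)/p+\alpha/(p+1)$. □

**Corollary 5.3.** *For $p\ge(1+\sqrt5)/2$, the greedy bound $1/(p+1)$ is optimal for $p$-systems. It is optimal even when $Z$ is the rank function of a known partition matroid.*

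**Proof.** This is the case $\alpha=1$ of the preceding proof. □

For $p=1$, the problem with this objective is matroid intersection, which can be solved exactly in polynomial time.

**Corollary 5.4.** *Consider $\varphi$-coverage functions.*

(i) *If the infimum in (1.9) is attained at some $u\le p^2-p$, then $\gamma_p(\varphi)$ is the optimal bound for $p$-systems.*

(ii) *For each $\varphi$, the hypothesis of (i) holds for all sufficiently large $p$.*

(iii) *For every $\varphi$ and every $p\ge1$, $\gamma_p(\varphi)$ is the optimal bound for the larger class of problems that have an admissible optimal solution.*

**Proof.** Parts (i) and (iii) follow from Corollary 3.4 and Theorem 5.1.

For (ii), a linear $\varphi$ gives the ratio $1/p$ for every $u$. So assume that $\Delta_t<\Delta_1$ for some $t$, in the notation of Lemma 4.4. Then

$$\frac{\mathbb E\varphi(G_1)}{\varphi(1)}=\sum_{s\ge1}\frac{\Delta_s}{\Delta_1}(p+1)^{-s}\le\frac1p-\left(1-\frac{\Delta_t}{\Delta_1}\right)(p+1)^{-t}.$$

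On the other hand, $\varphi(h)\ge\varphi(u)\min(h,u)/u$. By (4.2), the ratio at $u$ is at least $(1-r^u)/p$. The quantity $r^u=(1+p/u)^{-u}$ decreases with $u$. For $p>1$ and $u>p^2-p$, it is therefore at most

$$(1-1/p)^{p(p-1)}\le e^{1-p}.$$

So every such $u$ has ratio at least $(1-e^{1-p})/p$. For large $p$, this exceeds the ratio at $u=1$. □

**Corollary 5.5.** *The following bounds are optimal for $\varphi$-coverage over $p$-systems.*

(i) *For multiple coverage, $\varphi(h)=\min(h,l)$ with $l$ an integer and $1\le l\le p^2-p$, the bound is*

$$\frac1p\left[1-\left(\frac{l}{l+p}\right)^l\right].$$

(ii) *For proportional approval voting, $\varphi(h)=1+\frac12+\dots+\frac1h$, and $p\ge(1+\sqrt5)/2$, the bound is $\ln(1+1/p)$.*

**Proof.** (i) For $u\le l$, the ratio in (1.9) is $(1-r^l)/p$, which decreases with $u$. For $u\ge l$, it is $(r+\dots+r^l)/l$, which increases with $u$. The minimum is at $u=l$.

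(ii) Here

$$\mathbb E\varphi(G_u)=\sum_{t\ge1}\frac{r^t}t=\ln\left(1+\frac up\right)=\sum_{i=1}^u\ln\left(1+\frac1{p+i-1}\right).$$

By Bernoulli's inequality,

$$\left(1+\frac1{p+i-1}\right)^i\ge1+\frac{i}{p+i-1}\ge1+\frac1p.$$

Hence $\mathbb E\varphi(G_u)\ge\varphi(u)\ln(1+1/p)$, with equality at $u=1$.

In both cases Corollary 5.4(i) applies. □

**Remark 5.6.** In Theorem 5.4 of [5], the bound $[1-(1-\alpha/K)^k]/\alpha$ is printed with $K$ and $k$ the upper and lower ranks. Read in that way, it would give $(1-e^{-\alpha/p})/\alpha$ on every $p$-system. Its proof is valid when every set of $k$ elements is independent; the lower-rank reading already conflicts with Theorem 2.12 of [5]. Corollary 5.2 shows that no other polynomial algorithm can restore that reading. Indeed, for $\alpha>0$ and $p>1$,

$$\frac{1-e^{-\alpha/p}}{\alpha}\ge\frac1p-\frac{\alpha}{2p^2}>\frac1p-\frac{\alpha}{p(p+1)},$$

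and the last expression is (1.7).

The difficulty persists when the oracle is replaced by an explicit description.

**Theorem 5.7.** *Let $p$ be rational, let $u$ be an integer with $1\le u\le p^2-p$, and let $\varepsilon>0$. Suppose that a randomized polynomial algorithm guarantees $\mathbb E\varphi(G_u)/\varphi(u)+\varepsilon$ for the objectives (4.1), on all $p$-systems given by a Boolean circuit that tests independence. Then* NP = RP.

The proof is in the appendix. Consequently, for rational $p$ and unless NP = RP, the bounds of Corollaries 5.2, 5.3, 5.4(i) and 5.5 cannot be improved in this model either.

## Appendix. Proof of Theorem 5.7

We follow the method of Dobzinski and Vondrák [6], in which the hidden set encodes a satisfying assignment. Two published results are needed.

(A.1) If a randomized polynomial algorithm rejects every unsatisfiable Boolean formula, and accepts every formula with exactly one satisfying assignment with at least a fixed positive probability, then NP = RP [19].

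(A.2) Given at most $K$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, one can list all polynomials of degree at most $\nu$ whose graphs contain more than $2\sqrt{\nu K}$ of them. The time is polynomial in $K$, $\nu$ and $|\mathbb F|$ [12].

Assume $\varepsilon\le1/p$. Consider a formula with $\nu$ variables and at most one satisfying assignment. Choose $m=O(\nu)$ and $d=\lceil\varepsilon m/2\rceil$ so that

$$m>16\nu u^3/\varepsilon^2,\qquad (d+u+1)/m\le3\varepsilon/4.$$

Let $\mathbb F$ be a prime field with $m\le|\mathbb F|\le2m$, and take the blocks

$$N_i=\{i\}\times\mathbb F\times\{1,\dots,u\},\qquad i=1,\dots,m.$$

Regard an assignment as the 0, 1 coefficient vector of a polynomial $f$ of degree less than $\nu$. Associate with it the set

$$\Omega_f=\{(i,f(i),s):1\le i\le m,\ 1\le s\le u\}.$$

Let $X=X_{\Omega_f}$ if $f$ satisfies the formula, and $X=X_0$ if the formula is unsatisfiable. By Proposition 4.2, $X$ is a $p$-system.

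Membership in $X$ can be tested in polynomial time from the formula alone. Reject $S$ if $|S|>K$. Otherwise, project $S$ onto its first two coordinates and apply (A.2). If $|S\cap\Omega_f|>d$, then the graph of $f$ contains more than $d/u>2\sqrt{\nu K}$ projected points, so $f$ is on the list.

If the list contains a satisfying assignment $f$, test whether $S\in X_{\Omega_f}$. If it does not, test whether $S\in X_0$; the answer is correct by Lemma 4.3. Only the levels $t\le K$ need checking, since $H_t(S)$ and $H_t(S-\Omega)$ are constant for $t\ge K$ and $C_t$ is nondecreasing. We can therefore construct a circuit for $X$ in polynomial time.

Run the assumed algorithm, and accept if it returns a set in $X-X_0$. An unsatisfiable formula is never accepted. If the formula is satisfiable, Lemma 4.4 shows that each set in $X_0$ has value at most

$$\left(\frac{\mathbb E\varphi(G_u)}{\varphi(u)}+\frac{3\varepsilon}4\right)Z^*.$$

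The guarantee then forces acceptance with probability at least $\varepsilon/4$. By (A.1), NP = RP. □
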